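# Gradient Descent Eventually Aims at Its Limit: A Proof of the Arnold–Thom Conjecture

Claude

*Autonomous unpublished manuscript*

## Abstract

Many guarantees in nonconvex optimization assume that the negative gradient points toward a solution. Such alignment is observed along training trajectories, although it can fail in every neighborhood of a minimizer. We prove that it eventually holds along every convergent trajectory of every real-analytic objective. For gradient flow, and for gradient descent with a standard stepsize, the angle between the negative gradient and the direction to the limit tends to zero. In particular, the unified inequality of Riabinin, Khaled and Richtárik eventually holds with no additive error. For gradient flow, our result is the Arnold–Thom conjecture that unit tangents converge. For polynomial objectives we prove more: every semialgebraic quantity is eventually monotone along a bounded gradient flow trajectory. Both results follow from a theorem on time-dependent gradient systems over Hardy fields.

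## 1 Introduction

Optimization trajectories often look much simpler than the landscapes they cross. Riabinin, Khaled and Richtárik (2025) unify several relaxations of convexity in one inequality, which asks the gradient to correlate with the displacement from a set of solutions. They test it along training runs, with the last iterate standing in for a solution. In the full-batch, infinite-horizon limit, and with the function gap as the measure of progress, their test reads

$$\langle\nabla f(x),x-x^\infty\rangle\ \ge\ c_1\big(f(x)-f(x^\infty)\big)-c_2, \tag{1}$$

where $x^\infty$ is the limit of the run. Zhou et al. (2019) and Guille-Escuret et al. (2024) report similar observations. We ask which objectives produce this behavior.

**Problem statement.** For $f:\mathbb R^d\to\mathbb R$, a *trajectory* is a solution of

$$\dot x(t)=-\nabla f(x(t))\qquad\text{or}\qquad x^{k+1}=x^k-\gamma\nabla f(x^k),\quad\gamma>0 .$$

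**An assumption on regularity only.** We impose nothing on the shape of $f$.

**Assumption 1.1.** The trajectory converges to a point $x^\infty$ and is not eventually constant. The function $f$ is real analytic near $x^\infty$. For gradient descent, $\gamma\lambda_{\max}(\nabla^2f(x^\infty))<1$.

**Our contributions.** Under Assumption 1.1 the gradient becomes exactly aligned with $x-x^\infty$ (Theorem 2.1). Hence (1) eventually holds with $c_2=0$ and any $c_1<2$. This proves the Arnold–Thom conjecture in every dimension, together with its analogue for gradient descent. We also prove the finiteness conjecture for polynomial gradients and semialgebraic sets (Corollary 2.5).

### 1.1 Brief literature review

**Alignment conditions.** Aiming (Liu et al., 2023) and the assumption of Riabinin et al. (2025) are hypotheses on a region of parameter space. We derive alignment from the dynamics, including at degenerate and nonisolated critical points.

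**Geometry of gradient trajectories.** Łojasiewicz (1984) proved that bounded analytic gradient trajectories converge. Kurdyka, Mostowski and Parusiński (2000) proved Thom's conjecture that the *secants* $(x-x^\infty)/\|x-x^\infty\|$ converge. This does not give (1), since short, fast excursions can turn the gradient while barely moving the secant.

The stronger Arnold–Thom conjecture asserts that the *tangents* $\dot x/\|\dot x\|$ converge. Colding and Minicozzi (2019) state it and prove its analogue for the arrival time of mean curvature flow. The still stronger finiteness conjecture asserts that a trajectory enters and leaves each subanalytic set only finitely often (Kurdyka, 1998; Kurdyka et al., 2000). Partial results in low dimension are due to Sanz (1998) and Grandjean and Sanz (2013). We know of no earlier proof of either conjecture in general dimension, even for polynomials.

**Tools.** We use two deep theorems of Aschenbrenner, van den Dries and van der Hoeven (2017; 2023), combined below as Theorem B.1. Our Lyapunov functions adapt the talweg construction of Kurdyka (1998). The bound on the speed of moving level sets is related to Daniilidis and Drusvyatskiy (2017). The split into radial and spherical motion follows Kurdyka et al. (2000). The passage to discrete time uses backward error analysis (Hairer et al., 2006).

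## 2 Main Theory & Results

We discuss the assumption, state the main theorem, and then give the time-dependent theorem from which it follows. All proofs are in the appendix.

### 2.1 Discussion of Assumption 1.1

Analyticity does not imply (1) on any neighborhood when $c_2=0$. The function $f(u,v)=(v-u^2)^2+u^6$ has its only minimizer at the origin. On the curve $v=3u^2/2$ it satisfies

$$\langle\nabla f(u,v),(u,v)\rangle=-u^4/2+6u^6<0\qquad\text{for small }u\ne0 .$$

A proof must therefore show that trajectories eventually avoid such points.

The hypotheses cannot simply be dropped. Without analyticity, even the secants of a convex gradient flow can spiral forever (Daniilidis et al., 2022). For $f(x)=x^2/2$ and $\gamma\in(1,2)$, the gradient changes sign at every step.

### 2.2 Main Convergence Theorem

**Theorem 2.1.** *Let Assumption 1.1 hold. There are a unit vector $e$ and a number $\ell\in[2,\infty)$ such that, along the trajectory,*

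$$\frac{\nabla f(x)}{\|\nabla f(x)\|}\to e,\qquad \frac{x-x^\infty}{\|x-x^\infty\|}\to e,\qquad \frac{\langle\nabla f(x),x-x^\infty\rangle}{f(x)-f(x^\infty)}\to\ell .$$

**Corollary 2.2.** *Under Assumption 1.1, for every $c_1<2$, inequality (1) holds with $c_2=0$ at all sufficiently late points of the trajectory.*

**Corollary 2.3 (Arnold–Thom conjecture).** *If a nonconstant gradient flow line of an analytic function on an analytic Riemannian manifold has a limit point, then its unit tangents converge.*

The range of $c_1$ is sharp, as $f(x)=x^2-x^4$ shows near zero. The statements concern exact gradients and give no bound on the time at which alignment begins. They also hold when $x^\infty$ is not a global minimizer, so observing (1) late in a run does not certify global optimality.

### 2.3 Examples of function classes

***Example 1.*** Consider a network of any depth and width built from tanh, sigmoid, GELU or SiLU units and softmax attention. Its square or cross-entropy loss on a finite dataset is analytic. Theorem 2.1 applies to every convergent full-batch run with an admissible stepsize.

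***Example 2.*** Matrix and tensor factorization and deep linear networks have polynomial square losses. Corollary 2.5 below applies to their bounded gradient flows. For instance, the largest Hessian eigenvalue and the square loss on a test set are eventually monotone.

### 2.4 Extension to the time-dependent setting

**Problem formulation.** A *Hardy field* is a field of germs of real functions at $t=+\infty$ that is closed under differentiation. Each of its elements is eventually monotone and has an eventual sign. Fix a maximal Hardy field $H$, which exists by Zorn's lemma. Let $I\subset H$ be the set of germs that are integrable at infinity.

We regard a polynomial $G\in H[X_1,\dots,X_d]$ as a time-dependent potential. Such systems are closed under recentering and rescaling. If $\dot x=-\nabla G(x)$, $\zeta\in H^d$ and $0<\delta\in H$, then $\xi=(x-\zeta)/\delta$ follows the gradient flow of

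$$\delta^{-2}G(\zeta+\delta\xi)+\delta^{-1}\langle\zeta',\xi\rangle+\frac{\delta'}{2\delta}\|\xi\|^2. \tag{2}$$

**Theorem 2.4.** *Let $x(t)$ be locally Lipschitz and bounded in norm by an element of $H$. Suppose that $\|\dot x+\nabla G(t,x)\|\le\varepsilon(t)$ for almost all large $t$, where $0\le\varepsilon\in H$. Then, for every positive $\delta\in H$ with $\varepsilon/\delta\in I$, there is $\zeta\in H^d$ with $x-\zeta=O(\delta)$. If $\varepsilon=0$, then $x\in H^d$.*

**Corollary 2.5.** *Let $x(t)$ be a bounded gradient flow trajectory of a real polynomial. Every semialgebraic set either contains $x(t)$ for all large $t$ or misses it for all large $t$. Every semialgebraic function of $x(t)$ is eventually monotone.*

The proof of Theorem 2.4 approximates $x$ by curves in $H^d$. An approximation at any one scale can be improved (Proposition B.5). A nested family of approximations has a common refinement (Proposition B.6). Finally, the error cannot remain between the scales of $H$ (Proposition B.8).

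## 3 Impact Statement

This work is mathematical, and we foresee no harmful use of it.

# Appendix

## A Proofs from Section 2.2

This section uses Theorem 2.4, which is proved independently in Appendix B.

Assume $x^\infty=0$ and $f(0)=0$, and write $t=k$ for gradient descent. The Łojasiewicz inequality and its standard consequences (Łojasiewicz, 1984; Absil et al., 2005) give $\theta\in[1/2,1)$ and $c>0$ such that eventually

$$\|\nabla f(x)\|\ge cf(x)^\theta>0,\qquad c\|x\|\le f(x)^{1-\theta},\qquad x=O(t^{-c}). \tag{3}$$

### A.1 Approximation by Hardy curves

**Lemma A.1.** *For every $N\ge1$ there is $\zeta\in H^d$ with $x-\zeta(t)=O(t^{-N})$ along the trajectory.*

*Proof.* First consider any locally Lipschitz curve with $x=O(t^{-c})$ and

$$\dot x=-M(x)\nabla f(x)+O(t^{-N-2}), \tag{4}$$

where $M$ is analytic, symmetric and positive definite near $0$. By the Janet–Cartan theorem, the metric $M^{-1}$ has a local analytic isometric embedding $j$ into a Euclidean space, with $j(0)=0$. Let $\varpi$ be the nearest-point projection onto its image, followed by $j^{-1}$. This map is analytic near $0$, and

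$$\nabla(f\circ\varpi)(j(x))=Dj(x)M(x)\nabla f(x).$$

Let $G$ be a Taylor polynomial of $f\circ\varpi$ of sufficiently high degree. Then $j(x(t))$ satisfies Theorem 2.4 with $\varepsilon=Ct^{-N-2}$ and $\delta=t^{-N}$. Applying a high-degree Taylor polynomial of $\varpi$ to the resulting Hardy curve gives $\zeta$. This covers gradient flow.

For gradient descent, put $g=\gamma\nabla f$ and $T=\mathrm{id}-g$. The matrix $DT(0)$ is positive definite. Hence $T^*h=h\circ T$ is an automorphism of the algebra of $r$-jets at $0$ with positive eigenvalues.

All real powers $(T^*)^s$ are automorphisms too. Indeed, the required identities are exponential polynomials in $s$ with real exponents, and they vanish at every integer. Thus $\log T^*$ is a derivation, that is, the $r$-jet of a vector field vanishing at $0$.

Write $\log T^*=p(T^*)(T^*-1)$, where $p(z)=\sum_lp_lz^l$ interpolates $\log z/(z-1)$ on the spectrum, with multiplicities. Applying this to the coordinate functions shows that the flow $\varphi_s$ of

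$$X=-\sum_lp_l\,g\circ T^l$$

satisfies $\varphi_1(x)=T(x)+O(\|x\|^{r+1})$.

By Taylor's formula and induction, $g\circ T^l\equiv(DT)^lg$ modulo the square of the ideal generated by the components of $g$. Therefore

$$-X_i=(p(DT)g)_i+\sum_{a,b}Q_{iab}g_ag_b,$$

with analytic coefficients $Q_{iab}=Q_{iba}$. The matrix $S_{ia}=\sum_b(Q_{iab}+Q_{aib}-Q_{bia})g_b$ is symmetric, and $(Sg)_i$ equals the last sum. Hence $X=-M\nabla f$ with $M=\gamma(p(DT)+S)$ symmetric. Also $M(0)$ is positive definite, because $S(0)=0$ and $\log z/(z-1)>0$.

For $s\in[0,1]$ set $x(k+s)=\varphi_s(x^k)+s(x^{k+1}-\varphi_1(x^k))$. This curve passes through the iterates and satisfies (4) when $r$ is large. ∎

### A.2 Proof of Theorem 2.1

*Fast convergence.* Suppose $x=O(t^{-a})$ for every $a$. Then $\nabla f(x)=(A+E(t))x$, where $A=\nabla^2f(0)$ is diagonalizable and $E$ is integrable, respectively summable. Levinson's theorem and its discrete version (Levinson, 1948; Benzaid and Lutz, 1987) state that every nonzero solution of such a system has the form

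$$x(t)=e^{-\lambda t}(v+o(1)),\qquad\text{respectively}\qquad x^k=(1-\gamma\lambda)^k(v+o(1)),$$

with $Av=\lambda v$ and $v\neq0$. Convergence forces $\lambda>0$. The theorem follows with $e=v/\|v\|$ and $\ell=2$.

*Slow convergence.* Otherwise, for some $a$, we have $\|x\|\ge t^{-a}$ at arbitrarily late times. Apply Lemma A.1 with $N>a$. Since $t^a\|\zeta\|$ has a limit, $\|x\|\ge t^{-a}/2$ at all late times. By (3), both $f(x)$ and $\|\nabla f(x)\|$ are bounded below by a power of $t$.

Now increase $N$, and let $f_r$ be a Taylor polynomial of high degree. Then $x$, $f(x)$ and $\nabla f(x)$ agree with the Hardy germs $\zeta$, $f_r(\zeta)$ and $\nabla f_r(\zeta)$ up to relative error $o(1)$. Hence $\nabla f/\|\nabla f\|$ has a limit $e$, and $\|\nabla f\|\|x\|/f$ has a limit $\ell\in[0,\infty]$.

Let $\sigma$ be the remaining length of the trajectory. Integrating or summing the velocities gives $x=\sigma(e+o(1))$. This proves the three limits.

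It remains to bound $\ell$. For the flow, $d\log f/d\log\sigma=\|\nabla f\|\sigma/f\to\ell$, so $\log f/\log\sigma\to\ell$. For gradient descent, note that a Hardy germ $h$ lying between two powers of $t$ satisfies $h(k+1)\sim h(k)$. Consecutive values of $f$, $\sigma$ and $\nabla f$ are therefore asymptotically equal. The trapezoid rule gives $f(x^k)-f(x^{k+1})\sim\gamma\|\nabla f(x^k)\|^2$, and the Stolz–Cesàro theorem again yields $\log f/\log\sigma\to\ell$. Finally, $f=O(\|x\|^2)$ and (3) give $2\le\ell\le1/(1-\theta)$. ∎

### A.3 Proof of Corollaries 2.2 and 2.3

Corollary 2.2 follows from the third limit in Theorem 2.1. In Corollary 2.3, the flow line converges by Łojasiewicz's theorem. The embedding in Lemma A.1 maps its tail to a Euclidean gradient trajectory, to which Theorem 2.1 applies. ∎

## B Proofs from Section 2.4

### B.1 Preliminaries

**Hardy fields.** The field $H$ is real closed, contains $\mathbb R$ and $t$, and is closed under integration, exponentials and logarithms (Rosenlicht, 1983). Write $a\preceq b$ for $a=O(b)$ and $a\prec b$ for $a=o(b)$. If $a\preceq b\preceq a$, write $a\asymp b$ and say that $a$ and $b$ have the same *order*. Elements $a\prec1$ are *infinitesimal*.

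A prime denotes $d/dt$, and $a^\dagger=a'/a$. Subscripts $t,R,c,g$ denote partial derivatives. The letters $C,C_0,M$ denote positive real constants. We use the following elementary facts.

- $I=\{a':a\preceq1\}$, and $a\preceq b\in I$ implies $a\in I$.
- If $a\succ1$, then $a^\dagger$ exceeds every element of $I$.
- If $a,b\neq0$ and $a,b\not\asymp1$, then $|a/b|$ and $|a'/b'|$ have the same limit (l'Hôpital's rule).
- $I$ has no largest order and $H\setminus I$ has no smallest order. For $a>0$, consider $a/(\int_t^\infty a)^{1/2}$ and $a/\int^ta$, respectively.

An *H-field* is an ordered differential field with two properties. Every element larger than all constants has positive derivative. Every element bounded by a constant is a constant plus an infinitesimal.

**Theorem B.1 (Aschenbrenner, van den Dries, van der Hoeven).** *A maximal Hardy field has no proper H-field extension of finite transcendence degree with constant field $\mathbb R$.*

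Indeed, maximal Hardy fields are Liouville closed, $\omega$-free and newtonian, by the main theorem of their 2023 work. Such H-fields have no proper differentially algebraic H-field extension with the same constants (2017, Theorem 16.0.3).

**Semialgebraic sets.** From now on, *semialgebraic* allows parameters in $H$. We use cell decomposition, monotonicity, uniform finiteness and semialgebraic choice (van den Dries, 1998). By quantifier elimination, a semialgebraic statement holds over $H$ exactly when it holds over $\mathbb R$ for all large $t$.

A semialgebraic function $W$ thus defines a real function $W(t,x)$. At its smooth points $\eta\in H^d$,

$$W(\eta)'=W_t(\eta)+\langle\nabla W(\eta),\eta'\rangle. \tag{5}$$

To bound a semialgebraic ratio uniformly, it suffices to bound it at a point where it attains half its supremum, or where it exceeds $t$ if the supremum is infinite. With a parameter, such points form a semialgebraic section. We call this *testing* on points or sections.

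We also use the following consequence of mollification. Let $W$ be locally Lipschitz and $\Theta$ continuous. Suppose that $W_t+\langle\nabla W,-\nabla G+e\rangle\le\Theta$ almost everywhere on an open set, for all $\|e\|\le\varepsilon$. Then $\frac d{dt}W(t,x(t))\le\Theta$ at almost all times spent in that set.

**Cuts.** A *cut* is a partition of $H^{>0}$ into nonempty sets $D<U$, where $D$ has no largest order and $U$ has no smallest order. *Near the cut* means on some interval $[\delta_1,\delta_2]\subset H$ with $\delta_1\in D$ and $\delta_2\in U$. Every semialgebraic subset of $H$ contains or misses such an interval.

**Lemma B.2.** *Near a cut, a semialgebraic function $h(R)$ is constant or satisfies*

$$h=s+(1+o(1))aR^q,\qquad Rh_R\sim qaR^q,$$

*with $s,a\in H$, $a\ne0$ and $q\in\mathbb Q\setminus\{0\}$. In particular, $|Rh_R|\le C|h|$. If $h\preceq1$, then $|a|R^q$ is bounded near the cut by a fixed infinitesimal.*

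We call $|a|R^q$ a *small monomial* if $q\neq0$ and it is infinitesimal near the cut.

*Proof.* Near the cut, two monomials with different exponents never have the same order. Let $p(R)$ be a nonzero semialgebraic function, and take a polynomial equation for it over $H[R]$. Each nonzero coefficient is asymptotic to a monomial. Two dominant terms must balance, so $p=\chi aR^q$ with $1/C\le|\chi|\le C$.

Dividing by a dominant term shows that $\lim_{t\to\infty}\chi(R)$ is a root of a fixed nonzero real polynomial. By the intermediate value theorem, this root does not depend on $R$. So $p$ is asymptotic to a monomial.

Apply this to $p=Rh_R$. The exponent cannot be zero. Otherwise, after scaling and transfer, one real semialgebraic family would contain functions with $Rh_R\in[1/2,2]$ on intervals $[R_0,TR_0]$, for all large $T$. The supremum of their increments would be a semialgebraic function of $T$ comparable to $\log T$, which is impossible.

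Take $s$ to be the value of $h$ at the end of the interval where $R^q$ is smaller. Cauchy's mean value theorem gives the expansion on a smaller interval. The last two claims follow by shrinking the interval again. ∎

**Lemma B.3.** *Let $P$ be smooth and semialgebraic on a closed ball, a sphere or a punctured sphere of radius at most $1$. Gradients on spheres are tangential.*

*(a) If the domain is closed, there are at most $M$ values $\theta_j$ with $\min_j|P-\theta_j|\le M\|\nabla P\|$.*

*(b) For $h>0$ there is a continuous nondecreasing semialgebraic $\Psi:H\to[0,M]$ such that $\Psi_c(P)\max(\|\nabla P\|,h)\ge1$ outside finitely many levels.*

*In a semialgebraic family these choices are semialgebraic, and $M$ does not depend on $h$ or on the parameters.*

*Proof.* Let $g(c)=\inf\{\|\nabla P\|:P=c\}$. Choose a point $\vartheta(c)$ on each level that attains the infimum in (a), and attains it up to $h$ in (b). Split the range into boundedly many points and intervals, so that on each interval $g$ is monotone and $\vartheta$ is $C^1$ with monotone coordinates. On these intervals $1=\langle\nabla P(\vartheta),\vartheta_c\rangle$, and $\|\vartheta_c\|_1$ has a bounded semialgebraic antiderivative.

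For (b), take $\Psi_c=2\|\vartheta_c\|_1$ on the intervals and $\Psi_c=0$ elsewhere. For (a), let the $\theta_j$ be the division points, and integrate $1\le g\|\vartheta_c\|_1$ toward the endpoint where $g$ is smaller. ∎

In our applications, either the exceptional levels are null sets, or $P$ is locally constant. In the second case $\Psi=0$ and we remove no levels.

**Lemma B.4.** *Let $\Psi(R,c)\in[0,M]$ be semialgebraic and Lipschitz in $c$, with a constant in $H$, for $R$ near a cut. Fix $a\in H$. Then $\Psi(t,R,c)$ is locally Lipschitz for $R$ near the cut, $|c|\le a$ and $t$ large.*

*Proof.* By cell decomposition, $\Psi$ is $C^1$ off finitely many disjoint $C^1$ graphs $c=\beta_i(t,R)$. The Lipschitz bound in $c$ gives continuity across these graphs. Testing on sections $c(R)$, with Lemma B.2, bounds $\Psi_R$ by an element of $H$. Then (5) bounds $\Psi_t$. ∎

### B.2 Improving an approximation

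Let $x$, $G$ and $\varepsilon$ be as in Theorem 2.4.

**Proposition B.5.** *Let $\zeta\in H^d$ and $\varepsilon/\delta\in I$. Suppose $x-\zeta=O(m\delta)$ for every $m\succ1$. Then:*

*(a) there are $\zeta_1\in H^d$ and $0<\delta_1\prec\delta$ with $x-\zeta_1=O(\delta_1)$;*

*(b) there is $\eta\in H^d$ with $x-\eta=O(\delta)$ and $\eta'+\nabla G(\eta)\in\delta I^d$.*

*Proof.* By (2), we may assume $\zeta=0$, $\delta=1$ and $\varepsilon\in I$. Put $\Lambda=1+\|x\|^2$ and $\sigma=\|\nabla G\|/\Lambda$. Inverse stereographic projection $\pi$ onto a sphere of radius $1/2$ scales lengths by $1/\Lambda$. Lemma B.3(b) gives $\Psi$ with

$$\Psi_c(G)\max(\Lambda\|\nabla G\|,e^{-t})\ge1 .$$

For $g$ near the cut between integrable and nonintegrable germs, define $\Psi^g$ by $\Psi^g_c=\min(\Psi_c,1/g)$ and $\Psi^g(-\infty)=0$. It is semialgebraic, since on each of finitely many pieces it is affine or differs from $\Psi$ by a constant. Set $V=\Psi^g(G)$ and $Y=\Lambda\|\nabla V\|$.

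*Step 1: a bound on the time derivative, uniform in $g$.* Along a section $x(g)$, both $V$ and $\pi(x)$ are bounded. Testing with Lemma B.2 gives $|gV_g|\le b(1+Y)$ near the cut, for a fixed $0<b\prec1$.

Put $g_1=|b'|$. The interval $[g_1,g_1/b]$ straddles the cut. On it, $|g^\dagger-g_1^\dagger|\le2|b^\dagger|$ by l'Hôpital's rule. Consider the semialgebraic function

$$A(g)=\sup_x\frac{|V_t+g_1^\dagger gV_g|}{1+Y}.$$

At any point $\eta\in H^d$, both $V(\eta)'$ and $\|\eta'\|/\Lambda=\|\pi(\eta)'\|$ are integrable. So (5) and testing give $A(g)\in I$. Since $A$ is monotone near the cut, it is bounded there by one element of $I$. Hence there is a fixed $\iota\in I$ with

$$|V_t+g'V_g|\le\big(A(g)+2|b'|\big)(1+Y)\le\iota(1+Y)$$

for all $g$ near the cut.

*Step 2: finite length.* Now fix $g\in I$ near the cut with $g\ge4(\iota+\varepsilon)+e^{-t}$. The function $V$ is locally Lipschitz by Lemma B.4. At smooth points, its derivative along any admissible velocity is at most $g(1+Y)/4-Y\sigma$. If $\sigma\ge g$, then $Y\ge1$. If $\sigma<g$, then $Y\le\Lambda^2$. Therefore, along $x(t)$,

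$$\dot V\le-\sigma/2+g\Lambda^2,\qquad\text{and}\qquad \dot V\le-\sigma/2\ \text{ where }\sigma>g. \tag{6}$$

Fix $\phi\notin I$ with $2\phi$ near the cut. Choose a positive $m\succ1$ with $gm\in I$ and $\phi/m\notin I$. By hypothesis, $\Lambda^2\le m$ eventually. So $V$ tends to a limit $V^\infty$, and

$$\int_t^\infty\sigma\le2\big(V(t)-V^\infty\big)+2\int_t^\infty gm. \tag{7}$$

*Step 3: a rate in $H$.* Let $E$ consist of the exceptional levels and the levels where $\Psi_c\ge1/\phi$. On the latter, $\Psi^g_c\le2(\Psi^g_c-\Psi^{2\phi}_c)$. Hence $\Psi^g(E)$ has total length at most $2(\Psi^g(+\infty)-\Psi^{2\phi}(+\infty))$. By Lemma B.2 this is infinitesimal, provided $g$ and $\phi$ were chosen close enough to the cut. Thus $\Psi^g(E)$ lies within a distance $\beta\prec1$ of a finite set of real numbers.

At late times with $V>V^\infty+\beta$, we therefore have $G\notin E$. Then $\Lambda\|\nabla G\|>\phi$, so $\sigma>\phi/m>g$. By (6), $V-V^\infty-\beta$ decreases at a rate of at least $\phi/(3m)$ whenever it is positive. This rate is not integrable, so eventually $V\le V^\infty+\beta$.

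The speed of $\pi(x(t))$ is at most $\sigma+\varepsilon$. By (7), $\pi(x(t))$ converges with error $O(\delta_1)$ for some $\delta_1\prec1$ in $H$. The limit is not the pole, because that would contradict $x=O(\delta_1^{-1/2})$. This proves (a).

It follows that $x(t)$ stays in a fixed ball and that $\|\nabla G(t,x(t))\|$ is integrable. A minimizer $\eta\in H^d$ of $\|\nabla G\|$ on that ball satisfies (b). ∎

### B.3 Nested approximations

**Proposition B.6.** *Let $\emptyset\neq U\subseteq H^{>0}$ be upward closed with no smallest order. Suppose that $\eta_\delta\in H^d$, for $\delta\in U$, satisfy*

$$\eta_\delta'+\nabla G(\eta_\delta)\in\delta I^d,\qquad \eta_\delta-\eta_{\tilde\delta}\preceq\max(\delta,\tilde\delta).$$

*Then some $\zeta\in H^d$ satisfies $\zeta-\eta_\delta\preceq\delta$ for every $\delta\in U$.*

We work in an $|H|^+$-saturated elementary extension $H^*$ of the ordered differential field $H$. The relation $\preceq$, the ring $\mathcal O=\{a:a\preceq1\}$ and the set $I$ are definable. In this subsection they are interpreted in $H^*$. We write $F\langle u\rangle$ for the real closure of $F(u)$.

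Let $\mathfrak n\subseteq H^*$ be an $\mathcal O$-module. Call a derivation $\Delta:F\to H^*$ *$\mathfrak n$-bounded* if $\Delta h\in h\mathfrak n$ for all $h\in F$. The next lemma is a variant of standard extension results for valued differential fields (Aschenbrenner et al., 2017, Chapter 6).

**Lemma B.7.** *Let $F\subset H^*$ be real closed with $|F|\le|H|$, let $\Delta$ be $\mathfrak n$-bounded on $F$, and let $u\notin F$. There is $w\in H^*$ with $w-\Delta c\in(u-c)\mathfrak n$ for all $c\in F$. For any such $w$, the extension of $\Delta$ to $F\langle u\rangle$ with $\Delta u=w$ is $\mathfrak n$-bounded.*

*Proof.* The cosets $\Delta c+(u-c)\mathfrak n$ form a chain. If it has a least member, take $w$ there. Otherwise, insert a closed interval between each pair of strictly nested members and use saturation.

Factoring polynomials into terms $u-c$ and $(u-c)^2+a^2$ shows that $\Delta$ is bounded on $F(u)$.

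For algebraic $h$ we use induction on its degree over $F(u)$. Let $Q$ be its minimal polynomial. Among $0$ and the real roots of the nonconstant derivatives of $Q$, let $c$ be nearest to $h$. Write $Q=\sum_ia_i(X-c)^i$. The induction hypothesis applies to $c$ and to every $a_i$.

On the interval of radius $|h-c|$ about $h$, the function $|Q_X|$ is monotone. It is therefore at most $|Q_X(h)|$ on one half of that interval. Polynomial interpolation gives $a_i(h-c)^i\preceq(h-c)Q_X(h)$ for $i\ge1$, and $Q(h)=0$ gives the same for $i=0$. Thus

$$\Delta(h-c)=-\sum_i(\Delta a_i)(h-c)^i/Q_X(h)\in(h-c)\mathfrak n .$$

Since $|h-c|\le|h|$, we obtain $\Delta h\in h\mathfrak n$. ∎

*Proof of Proposition B.6.* Define

$$\mathfrak d=\bigcap_{\delta\in U}\delta\mathcal O,\qquad \mathfrak e=\bigcap_{\delta\in U}\delta I,\qquad \mathfrak a^\vee=\{c:c\mathfrak a\subseteq\mathcal O\}.$$

By saturation, $\mathfrak e=\mathfrak dI$, and neither $\mathfrak d$ nor $\mathfrak e$ has a largest order. Also $aI\subseteq\delta I$ implies $a\preceq\delta$, since $m(1/m)'\notin I$ for $m\succ1$. Hence

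$$\mathcal R:=\{a:a\mathfrak d\subseteq\mathfrak d\}=\{a:a\mathfrak e\subseteq\mathfrak e\}.$$

The $\mathcal R$-module $\mathfrak p=\mathfrak d\mathfrak d^\vee+\mathfrak e\mathfrak e^\vee$ consists of infinitesimals.

By saturation, choose $\eta\in(H^*)^d$ with $\eta-\eta_\delta\preceq\delta$ for all $\delta\in U$ and $\eta'+\nabla G(\eta)\in\mathfrak e^d$. Let $k$ be the least transcendence degree over $H$ of a point of $\eta+\mathfrak d^d$. If $k=0$, we are done. We assume $k\ge1$ and contradict Theorem B.1.

*Step 1: a field $E$.* Take a point realizing $k$, and let $Z$ be the zero set of its ideal over $H$. Let $\zeta$ be a point of $Z(H^*)$ nearest to $\eta$. Then $z=\eta-\zeta\in\mathfrak d^d$, and $E=H\langle\zeta\rangle$ has transcendence degree $k$.

Start with $E_0=H$. As long as some coordinate $y_i$ of $\zeta$ lies outside $E_{i-1}+\mathfrak d$, put $E_i=E_{i-1}\langle y_i\rangle$. By minimality of $k$, this stops exactly at $E_k=E$. For $c\in E_{i-1}$ and small enough $\delta\in U$, the corresponding coordinate $a\in H$ of $\eta_\delta$ satisfies

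$$y_i-c\sim a-c. \tag{8}$$

Hence each extension preserves the value group and the residue field. In other words, every nonzero element of $E$ is asymptotic to an element of $H$.

Let $\partial_i$ be the $H$-linear derivations of $E$ dual to the $y_i$. They are $\mathfrak d^\vee$-bounded, by successive applications of Lemma B.7. The value $\partial_iy_i=1$ is allowed because $y_i\notin E_{i-1}+\mathfrak d$. For $l>i$, the value $\partial_iy_l=0$ is allowed because (8) gives $\partial_ic=\partial_i(c-a)\in(y_l-c)\mathfrak d^\vee$.

Since $y$ is algebraically independent over $H$, the point $\zeta$ is the value at $y$ of a smooth semialgebraic map from a neighborhood of $y$ into $Z$. Minimality of the distance and the chain rule give

$$\langle z,\partial_i\zeta\rangle=0,\qquad \zeta'\in E^d+\sum_l y_l'\,\partial_l\zeta. \tag{9}$$

*Step 2: every $y_l'$ lies in $E+\mathfrak e$.* This step uses the symmetry of the Hessian. Choose $0<\delta_*\in\mathfrak d$ with $z\preceq\delta_*$, and put $\mu=\delta_*^\dagger$ and $p=-\nabla G(\eta)$. Differentiating the bounded quantities $z/\delta_*$, $(\eta-\eta_\delta)/\delta$ and $\delta_*/\delta$ gives, for every $\delta\in U$,

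$$p=\zeta'+\mu z+q,\qquad p=\eta_\delta'+\delta^\dagger(\eta-\eta_\delta)+q_\delta,\qquad \delta_*(\mu-\delta^\dagger)\in\delta I, \tag{10}$$

with $q\in\mathfrak e^d$ and $q_\delta\in\delta I^d$.

Suppose that $y_{l_0}'\notin E+\mathfrak e$. Lemma B.7 gives an $\mathfrak e^\vee$-bounded derivation $\Delta$ on $E\langle\eta,y',\mu\rangle$ with $\Delta E=0$ and $\Delta y_{l_0}'=1$. It also gives $\mathfrak d^\vee$-bounded extensions $\Delta_i$ of the $\partial_i$ to that field.

Since $\nabla^2G$ is symmetric, $\langle\Delta_i\eta,\Delta p\rangle=\langle\Delta\eta,\Delta_ip\rangle$. By (10), this reads

$$\langle\Delta_i\eta,\ \Delta\zeta'+z\Delta\mu+\Delta q\rangle=\langle\Delta z,\ \Delta_ip-\mu\Delta_i\eta\rangle. \tag{11}$$

All these derivations vanish on $H$, so boundedness gives the following estimates.

- Subtracting $\eta_\delta$ shows that $\Delta_i\eta$ and $\partial_i\zeta$ lie in $\mathcal R^d$. Also $\Delta_iz$ and $\Delta q$ lie in $\mathfrak p^d$.
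- For $a\in\mathfrak e$ we have $a\delta_*\Delta\mu\preceq\delta_*(\mu-\delta^\dagger)\in\delta I$ for all $\delta\in U$. Hence $z\Delta\mu\in\mathcal R^d$. By (9), $\langle\Delta_i\eta,z\Delta\mu\rangle=\langle\Delta_iz,z\Delta\mu\rangle\in\mathfrak p$.
- For all $\delta\in U$,
$$\delta_*(\Delta_ip-\mu\Delta_i\eta)=\delta_*(\delta^\dagger-\mu)\Delta_i\eta+\delta_*\Delta_iq_\delta\in(1+\|\Delta_i\eta\|)\,\delta I^d .$$
So this vector lies in $\mathfrak e^d$. Since $\Delta z\in(\delta_*\mathfrak e^\vee)^d$, the right side of (11) lies in $\mathfrak p$.

Put $w_l=\Delta y_l'$. Then (9) and (11) give

$$\sum_l\big(\langle\partial_i\zeta,\partial_l\zeta\rangle+o(1)\big)w_l=o(1)\qquad(i=1,\dots,k).$$

The Gram matrix dominates the identity, because the $y_i$ are coordinates of $\zeta$. Hence $w\prec1$, which contradicts $w_{l_0}=1$.

*Step 3: $E$ becomes an H-field.* Choose $F_l\in E$ with $F_l-y_l'\in\mathfrak e$. Extend the derivation of $H$ to a derivation $\mathsf D$ of $E$ by $\mathsf Dy_l=F_l$. For $h\in E$,

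$$\mathsf Dh-h'=\sum_l(F_l-y_l')\,\partial_lh\in h\,\mathfrak e\mathfrak d^\vee\subseteq hI .$$

If $0\neq h\not\asymp1$, then $h^\dagger\notin I$, so $\mathsf Dh\sim h'\neq0$. By Step 1, every bounded element of $E$ is a real number plus an infinitesimal. Thus $(E,\mathsf D)$ is an H-field with constant field $\mathbb R$. This contradicts Theorem B.1. ∎

### B.4 No trajectory remains between scales

**Proposition B.8.** *Let $(D,U)$ be a cut, with $\varepsilon/\delta_0\in I$ for some $\delta_0\in D$. If $x=O(\delta)$ for all $\delta\in U$, then $x=O(\delta)$ for some $\delta\in D$.*

*Proof.* Suppose not. Use polar coordinates $Ru$ with $\|u\|=1$, and put

$$\Phi(R,u)=G(Ru),\qquad T=\|\nabla_u\Phi\|/R^2,\qquad s=-\Phi_R/R .$$

For the exact flow, $T$ is the angular speed and $s$ is the rate of change of $\log R$. For $\|e\|\le\varepsilon$ write $\mathcal LW=W_t+\langle\nabla W,-\nabla G+e\rangle$. At a point $\eta=Ru\in H^d$ with $R$ near the cut, (5) gives

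$$\mathcal LW-W(\eta)'=(s-R^\dagger+\iota)\,RW_R-\langle\nabla_uW,\ R^{-2}\nabla_u\Phi+\iota\rangle, \tag{12}$$

where each $\iota$ is an integrable scalar or vector.

*Step 1: finitely many radial rates.* Lemma B.3(a) gives semialgebraic functions $\theta_1(R)<\dots<\theta_n(R)$ with

$$\min_j|\Phi-\theta_j|\le MR^2T. \tag{13}$$

Put $s_j=-\partial_R\theta_j/R$. Test on sections $u(R)$, applying Lemma B.2 to $u(R)$ and to $\Phi(R,u(R))-\theta_j(R)$. This gives, near the cut,

$$|s-s_j|\le C\big(|\Phi-\theta_j|/R^2+T\big). \tag{14}$$

*Step 2: no rate matches the motion of the scales.* Put $\kappa_j=s_j(R)-R^\dagger$. We claim that, near the cut, $\kappa_j$ has constant sign and there is a positive semialgebraic $k_j(R)$ with

$$k_j\notin I,\qquad k_j\le|\kappa_j|,\qquad b\kappa_j\prec k_j\ \text{ for each small monomial }b. \tag{15}$$

The interval on which the last relation holds may depend on $b$.

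By Lemma B.2, $s_j=\mu+(1+o(1))a_0R^q$ with $\mu\in H$, $q\neq0$ and possibly $a_0=0$. With $S=Re^{-\int\mu}$ this becomes $\kappa_j=(1+o(1))aS^q-S^\dagger$. Near the cut, either $S\succ1$ throughout or $S\prec1$ throughout. So $S^\dagger$ is nonintegrable and has constant sign.

If $a\ne0$, take an antiderivative $A\not\asymp1$ of $a$. Near the cut, either $A\succ S^{-q}$ throughout or $A\prec S^{-q}$ throughout. In the first case, l'Hôpital's rule gives $aS^q\succ S^\dagger$, and $k_j=|a|S^q/2$ works.

In the second case, and when $a=0$, we have $\kappa_j\sim-S^\dagger$. Up to integrable terms, $S^\dagger$ lies between its values at the ends of the interval. Let $k_j$ be half the smaller of their absolute values. If $\log S$ has constant order on some interval straddling the cut, use such an interval. Then $k_j\asymp\kappa_j$, and (15) follows.

Otherwise, write $b=(S/c)^p$ with $p\ne0$. The interval where $S$ lies between $c^{1/2}$ and $c^2$ does not straddle the cut. So $\log b\succeq\log S$ near the cut. Therefore $b\kappa_j\preceq bb^\dagger=b'\in I$, which proves (15).

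*Step 3: one-way barriers.* Suppose that $\kappa_j$ and $\kappa_{j+1}$ have opposite signs. For real $r\in[1/4,3/4]$, put $\vartheta=(1-r)\theta_j+r\theta_{j+1}$ and $W=\Phi-\vartheta(R)$. On $\{W=0\}$, (13) and Lemma B.2 give

$$T\succeq(\theta_{j+1}-\theta_j)/R^2\succeq|s_j-s_{j+1}|\ge|\kappa_j|. \tag{16}$$

Hence $T\notin I$, and $s-R^\dagger\preceq T$ by (14). Along a section in $\{W=0\}$ we have $RW_R=-\langle\nabla_uW,Ru_R\rangle$. Testing therefore gives $RW_R\prec R^2T$. By (12), $\mathcal LW\sim-R^2T^2<0$ on $\{W=0\}$.

We extend this barrier through the inner ball. Fix $M+1$ distinct values of $r$, where $M$ is an integer valid in Lemma B.3(a) for all polynomials of degree at most $\max(2,\deg G)$ on the unit ball. Then fix $\delta\in D$ so close to the cut that the preceding estimates hold for each of them. On $\|x\|\le\delta$, extend $W$ continuously by

$$W=G+\tfrac12\delta^\dagger\|x\|^2-c^{(r)},\qquad c^{(r)}=\vartheta(\delta)+\tfrac12\delta^\dagger\delta^2 .$$

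By (16), the $c^{(r)}$ are distinct modulo $\delta^2I$. Apply Lemma B.3(a) to $G+\frac12\delta^\dagger\|x\|^2$ on the rescaled ball. For at least one $r$, the value $c^{(r)}$ differs modulo $\delta^2I$ from all the values it supplies. For this $r$, we have $\|\nabla W\|\notin\delta I$ at every zero $\eta$ of $W$ in the ball. There (5) gives

$$\mathcal LW=-\langle\nabla W,\ \nabla W+\delta(\eta/\delta)'-e\rangle<0 .$$

At late times, $W(t,x(t))$ can thus cross zero only strictly downward. So it is eventually nonzero and of constant sign.

Place such a barrier at every sign change of $\kappa_1,\dots,\kappa_n$. At all late times at which its radius is near the cut, $x(t)$ then lies in one fixed open zone cut out by the barriers. All curves $\theta_j$ in that zone have the same sign $\varsigma=\operatorname{sign}\kappa_j$.

For a level $c$ in the zone, let $j=j(R,c)$ index the nearest of these curves. It is at most three times as far away as the nearest curve overall. By (13) and (14),

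$$|s-s_j|\le C_0T\quad\text{in the zone.} \tag{17}$$

*Step 4: a monotone substitute for the radius.* Fix a small real $\alpha>0$. Apply Lemma B.3(b) to $\Phi(R,\cdot)$ with $h=\alpha R^2\min_jk_j$. Replace $\Psi_c$ by $\min(\Psi_c,1/(\alpha R^2k_{j(R,c)}))$, as in Proposition B.5. Put $V=\Psi(R,\Phi)\in[0,M]$ and $Y=\|\nabla_uV\|$. The constant $M$ does not depend on $\alpha$.

Off the exceptional levels, $Y\ge1$ when $T\ge\alpha k_j$, and $Y\le1$ otherwise. Testing on sections gives $|RV_R|\le b(1+Y)$ for a small monomial $b$. Since $\nabla_uV$ is a nonnegative multiple of $\nabla_u\Phi$, equations (12), (15) and (17) give, in both cases,

$$\mathcal LV-V(\eta)'\le(1+Y)\,o(k_j+T)-YT\le\alpha k_j-T/2 .$$

Choose an integer $p\ge4MC_0$, take $\alpha\le M/(2p)$, and define $\rho=R(M+V)^{-\varsigma p}$. Then $\rho/R$ lies between two positive real constants, and

$$\varsigma\,\frac{\mathcal L\rho-\rho(\eta)'}{\rho}\ \ge\ k_j-C_0T-|\iota|+\frac p{M+V}\Big(\frac T2-\alpha k_j\Big)\ \ge\ \frac{k_j}3 .$$

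Define $\varsigma F(a)$ as the infimum of $\varsigma\mathcal L\rho$ over $\|e\|\le\varepsilon$ and the nonexceptional points of the zone with $\rho=a$. Cap it by a fixed element of $H$ that exceeds $|a'|$ for all $a$ near the cut. The function $F$ is semialgebraic, hence $C^1$ near the cut, and

$$\varsigma\big(F(a)-a'\big)>0\qquad\text{for all }a\in H\text{ near the cut}. \tag{18}$$

By Lemma B.4, $\rho$ is locally Lipschitz. So the trajectory satisfies $\varsigma\dot\rho\ge\varsigma F(t,\rho)$ while $\rho$ is near the cut.

*Step 5: a scalar equation.* Choose $a_0\in D$ and $a_1\in U$ well inside the interval on which all of this holds. By (18), $\rho$ can cross $a_0$ in only one direction. Since $x\ne O(a_0)$, eventually $\rho>a_0$. Since $x=o(a_1)$, eventually $\rho<a_1$.

Solve $\dot z=F(t,z)$ with $z=\rho$ at a late initial time. If $\varsigma=1$, comparison gives $z\le\rho$ and (18) gives $z\ge a_0$. If $\varsigma=-1$, they give $z\ge\rho$ and $z\le a_1$. In both cases $z$ exists for all time and stays in $[a_0,a_1]$.

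By (18), $z-a$ is eventually nonzero and of constant sign for every $a\in H$. In particular $z\notin H$. Moreover, every semialgebraic subset of $H$ eventually contains or eventually misses $z(t)$. The germs $h(t,z(t))$, with $h$ semialgebraic, therefore form a field. It is closed under differentiation because $\dot z=F(t,z)$. This is a Hardy field strictly containing $H$, contrary to maximality. ∎

### B.5 Proof of Theorem 2.4

Let $U$ be the set of positive $\delta\in H$ such that $x-\zeta=O(\delta)$ for some $\zeta\in H^d$. It is nonempty and upward closed. Suppose that $\varepsilon/\delta_0\in I$ but $\delta_0\notin U$.

By Proposition B.5, $U$ has no smallest order, and each $\delta\in U$ has an $\eta_\delta$ as in part (b). Proposition B.6 then gives a single $\zeta\in H^d$ with $x-\zeta=O(\delta)$ for all $\delta\in U$.

The complement $D=H^{>0}\setminus U$ has no largest order. Otherwise Proposition B.5(a), applied at that order, would put it in $U$. Thus $(D,U)$ is a cut. Proposition B.8, applied to $x-\zeta$ through (2), puts an element of $D$ in $U$. This contradiction proves the first assertion.

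If $\varepsilon=0$, then $U=H^{>0}$. Propositions B.5 and B.6 give $\zeta\in H^d$ with $x-\zeta=O(\delta)$ and $\zeta-\eta_\delta\preceq\delta$ for every $\delta>0$. Let $L\in H$ bound $\|\nabla^2G\|$ on the unit ball about $\zeta$. For all $\delta\prec1$,

$$\zeta'+\nabla G(\zeta)\preceq|\delta'|+(1+L)\delta .$$

The right side can be made of arbitrarily small order, so $\zeta$ is an exact solution. For a late time $t_0$, Gronwall's inequality gives

$$\|x(t)-\zeta(t)\|\ge\|x(t_0)-\zeta(t_0)\|\,e^{-\int_{t_0}^tL}.$$

Taking $\delta\prec e^{-\int L}$ forces $x(t_0)=\zeta(t_0)$. Hence $x=\zeta$ as germs. ∎

### B.6 Proof of Corollary 2.5

Theorem 2.4 with $\varepsilon=0$ gives $x\in H^d$. Every polynomial in $x(t)$ therefore has an eventual sign, which proves the first claim. Since $H$ is real closed, every semialgebraic function of $x$ lies in $H$ and is eventually monotone. ∎
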